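# Optimal Approximation of Adaptive Seeding under Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive seeding, a single budget pays first for nodes of a given set and then for some of their neighbors, each of which becomes available independently at random. The aim is to maximize a monotone submodular function of the selected neighbors. For arbitrary activation costs, Rubinstein, Seeman and Singer gave a 0.0259-approximation and proved that it is NP-hard to beat $1-e^{-(1-1/e)}\approx 0.4685$.

We close this gap. For every fixed $\epsilon>0$ we give a randomized polynomial-time policy that obtains a $(1-e^{-(1-1/e)}-\epsilon)$ fraction of the value of the optimal adaptive policy. Costs and probabilities are unrestricted, and the budget holds in every realization.

## 1 Introduction

Influence maximization asks which members of a social network should be recruited to start a large cascade. In the standard diffusion models its objective is monotone and submodular [11]. A campaign can often approach only a few users, whose friends may be far more influential than they are. Seeman and Singer [17] proposed *adaptive seeding* as a way to reach these friends.

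**The model.** The input is a set $X$, its neighbors $Y=\mathcal N(X)$, a cost $c(v)\ge0$ for each node, probabilities $(p_i)_{i\in Y}$, a budget $B$, and a monotone submodular function $f$ on $Y$. A policy first buys $S\subseteq X$. Each $i\in\mathcal N(S)$ is then realized independently with probability $p_i$. The policy buys a set $T$ of realized nodes with $c(S)+c(T)\le B$, and its value is $\mathbb E f(T)$. We write OPT for the best value of any policy. An approximation algorithm must carry out both stages in polynomial time.

**Activation costs.** Rubinstein, Seeman and Singer [16] proved that it is NP-hard to approximate this problem within any factor better than
$$\alpha=1-e^{-\theta}\approx0.4685,\qquad\text{where }\theta=1-1/e,$$
even for coverage functions with all $p_i=1$ [16, Theorem 3.2]. Their algorithm for general instances has ratio about $0.0259$ [16, Theorem 5.11], and we know of no published improvement.

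*Does the combination of random realizations and large costs make the problem any harder than this lower bound?*

### 1.1 The difficulty in large costs

**The benchmark.** The algorithm of [16] obtains the ratio $\alpha$ against non-adaptive policies, which meet the budget only in expectation. These can be worse than OPT by a factor $1-1/e$ [1], so we need a different benchmark.

**Indivisible nodes.** One node may consume most of the budget. Generic rounding then loses another constant factor. Even over the convex hull of feasible knapsack solutions, contention resolution cannot guarantee more than $1/2$ [9]. Nor can we simply round costs up, since the optimum may depend on nodes that fit exactly.

### 1.2 Our results

The answer to the question above is no.

**Theorem 1.1.** *For every fixed $\epsilon>0$ there is a randomized polynomial-time algorithm for adaptive seeding with arbitrary costs and a monotone submodular value oracle that never exceeds the budget and has expected value at least $(\alpha-\epsilon)\mathrm{OPT}$.*

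By the lower bound of [16], the constant is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It also exceeds the guarantees of [16] for small costs ($0.296$) and for additive functions with arbitrary costs ($0.316$). The exponent of the running time grows extremely fast with $1/\epsilon$, so the algorithm is not a practical one.

**Three kinds of nodes.** We split the optimal second-stage set into three parts. *Scarce* nodes are valuable, and only a constant number of candidates for them are realized in expectation. We describe them by constantly many types and imitate the way the optimum chooses among types. *Light* nodes have tiny marginal values and come in cheap bundles, one per parent. We choose them after seeing the realization. Each of these two parts loses one factor $\theta$ inside an outer greedy process, which gives the ratio $\alpha$.

**Replaceable nodes.** The remaining nodes are rarely used even when they are realized. With a negligible share of the first-stage budget we build a substitute $A$ for them, over which they add at most about $f(A)$. The greedy process starts from $A$. In expectation it reaches
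$$\alpha\,(\mathrm{OPT}-f(A))+(1-\alpha)f(A)\ \ge\ \alpha\,\mathrm{OPT},$$
because $\alpha<1/2$. This substitution also removes the problem of exact fits.

### 1.3 Related work

**Adaptive seeding.** An outer greedy process around an inner $(1-1/e)$-approximation is the scheme of [16], and we retain it. Optimizing adaptively within small blocks is due to Badanidiyuru et al. [1], who obtain $(1-1/e)^2$ for unit costs. Cellinese et al. [5] obtain $\alpha/2-\epsilon$ for a generalization of the deterministic problem.

**Submodular maximization.** We draw on continuous greedy [4], enumeration followed by randomized rounding [12], decreasing thresholds [2], thresholding on a sample [13], and fair contention resolution [6]. The truncation in Section 3 is the classical convolution with a modular function [15].

**Discretization.** Enumerating constant-size descriptions of a Poisson approximation follows Li and Yuan [14]. Our cost grids adapt linear grouping [7]. The types come from an energy-increment argument of the kind used for regularity lemmas [8].

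## 2 Preliminaries

Assume $f(\emptyset)=0$, and write $h_A(U)=h(A\cup U)-h(A)$. Fix $\epsilon\le1/10$ with $1/\epsilon$ an integer, and let
$$M=\epsilon^{-2},\qquad\beta=\epsilon^3,\qquad\delta=\beta^3 .$$
A *constant* may depend on $\epsilon$, but $O(\cdot)$ hides only absolute constants. Our objective will be bounded by $M+2$, so an event of probability $O(\beta)$ costs $O(\epsilon)$.

### 2.1 Tools

Submodular functions can be minimized in polynomial time [10]. Normalized monotone submodular functions can be maximized within a factor $\theta$ under one knapsack constraint [18].

Suppose the elements of $U$ are added in a fixed order, and $v_i$ is the marginal value of $i$ when it is added. Submodularity gives
$$h(U')\ge h(\emptyset)+\sum_{i\in U'}v_i\qquad\text{for all }U'\subseteq U.\tag{1}$$

**Lemma 2.1.** *Let $h\ge0$ be monotone submodular with marginals at most $\gamma$, let $\mathcal I$ be downward closed, and let $R$ contain each element independently. Then $Z=\max\{h(U):U\subseteq R,\ U\in\mathcal I\}$ satisfies $\operatorname{Var}Z\le\gamma\,\mathbb EZ$.*

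*Proof.* Let $U$ attain $Z$, and let $Z_i$ be the optimum for $R\setminus\{i\}$. Then $0\le Z-Z_i\le h(U)-h(U\setminus\{i\})\le\gamma$, and these differences sum to at most $Z$. Apply the Efron–Stein inequality $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ [3, Theorem 3.1]. □

A *Poisson process* on a finite set puts an independent Poisson number of points at each element. Independent thinning and labeling preserve this property. We treat real probabilities as exact; polynomially many bits of precision change our bounds negligibly.

### 2.2 Simplifying the instance

**Guessing.** Delete every $i\in Y$ that has $p_if(i)=0$ or cannot be afforded together with any parent. Then $\max_ip_if(i)\le\mathrm{OPT}\le\sum_ip_if(i)$. If $R$ is the realization of all of $Y$, every policy satisfies
$$\mathbb Ef(T)=\sum_ip_if(i)\;\mathbb E\Big[\tfrac{f(T)}{\sum_{j\in R}f(j)}\ \Big|\ i\in R\Big].$$
The fractions lie in $[0,1]$, so simulation estimates the value within $\epsilon\,\mathrm{OPT}$.

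We may therefore try polynomially many guesses and keep the best policy. Under a wrong guess, a stage that would overspend selects nothing. In particular, we scale $f$ so that $1/2\le\mathrm{OPT}\le1$. With polynomially many samples, all estimates in the paper are accurate with probability $1-\epsilon$, and we assume that they are.

**Slack.** Let $b^*$ be the second-stage budget of an optimal policy. Sort its first-stage nodes by decreasing cost and cut them into blocks of $1/\delta$. Attribute each marginal in (1) to one parent. Among the first $1/\epsilon$ blocks, which may be short or empty, one has expected attribution at most $\epsilon$. Delete it. Call the remaining set $S^*$, and the union of the earlier blocks $S_{\rm big}$. With second-stage budget $b^*$, the set $S^*$ has value at least $\mathrm{OPT}-\epsilon$, and
$$c(x)\le\delta\,(B-c(S^*)-b^*)\qquad\text{for }x\in S^*\setminus S_{\rm big}.\tag{2}$$
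Guess the largest cost $c_{\max}\le b^*$ of a node of $Y$ (zero if there is none), and delete the costlier nodes of $Y$.

**Bounding the objective.** Call $i$ a *jackpot* if $f(i)>1/\epsilon$. Define the monotone submodular function
$$\Psi(S)=\min\Big\{2,\ \sum_{\text{jackpots }i\in\mathcal N(S)}p_if(i)\Big\}.$$
Suppose $c(S)+c_{\max}\le B$. Since $\mathrm{OPT}\le1$, some jackpot of $\mathcal N(S)$ is realized with probability at most $\epsilon$. Buying the best realized jackpot thus earns at least $(1-\epsilon)\sum p_if(i)$. In particular, the cap $2$ is inactive for such $S$.

Our policy buys the best realized jackpot alone if there is one. Otherwise it runs a rule that ignores jackpots. If that rule has value $v$, the combination has value at least $(1-\epsilon)(v+\Psi(S))$. From now on jackpots are removed from $Y$ and appear only through $\Psi$.

Let $Z$ be the second-stage optimum of $(S^*,b^*)$ without jackpots. Lemma 2.1 gives $\mathbb E(Z-M)^+\le\mathbb EZ^2/M\le2\epsilon$. We therefore replace $f$ by $\min\{f,M\}$.

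**Tokens.** Define $\lambda_i\le\ln(1/\epsilon)$ by $1-e^{-(1+\epsilon)\lambda_i}=(1-\epsilon)p_i$. Retain each realized node with probability $1-\epsilon$. Give a retained node a Poisson$((1+\epsilon)\lambda_i)$ number of *tokens*, conditioned to be positive. Splitting the tokens at random gives two independent Poisson processes supported on realized nodes. The main process, denoted $R$ from now on, has rates $\lambda_i$. The *reserve* has rates $\epsilon\lambda_i$. We also write $R$ for its support.

Since $\Pr[i\in R]\ge(1-2\epsilon)p_i$, inequality (1) shows that the best $T^*\subseteq R\cap\mathcal N(S^*)$ of cost at most $b^*$ satisfies
$$\mathbb Ef(T^*)+\Psi(S^*)\ge\mathrm{OPT}-O(\epsilon).\tag{3}$$
We can make every $\lambda_i$ smaller than any given constant by dividing a node's tokens among clones. Clones have the same cost and parents, and $f$ is evaluated on the underlying nodes.

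It now suffices to find a feasible policy that uses only nodes with tokens, has $c(S)+c_{\max}\le B$, and satisfies
$$\mathbb E[f(T)+\Psi(S)]\ge\alpha\,\mathrm{OPT}-O(\epsilon).\tag{4}$$

## 3 The Structure of the Optimal Policy

This section extracts from $T^*$ a description that is small enough to guess. It uses three more constants, chosen in order: an integer $k$, a number $\eta=\eta(\epsilon,k)$ fixed in Section 4, and a number $\rho=\rho(\epsilon,k)$.

We write $o(1)$ for a quantity that tends to zero with $\rho$, uniformly over instances, when $\epsilon,k,\eta$ are fixed. We choose $\rho$ so that every such quantity is at most $\epsilon$. The integer $k$ will be one of $1/\epsilon$ values that depend only on $\epsilon$. By cloning, we may assume $\lambda_i\le\rho$ for all $i$.

### 3.1 Blueprints

To limit the contribution of a light node, define
$$F(A,L)=\min_{L'\subseteq L}\big\{f(A\cup L')+\rho\,|L\setminus L'|\big\}.$$

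**Lemma 3.1.** *$F$ is monotone and submodular on two disjoint copies of $Y$, and can be evaluated in polynomial time. Marginals in the second copy are at most $\rho$. Moreover, $F(A,\emptyset)=f(A)$ and $F(A,L\cup U)\le F(A\cup U,L)$. In particular, $F(A,L)\le f(A\cup L)$.*

*Proof.* Given minimizers $L_1',L_2'$ for two pairs, use $L_1'\cup L_2'$ for their union and $L_1'\cap L_2'$ for their intersection. The penalties have the same sum, so submodularity of $f$ gives that of $F$. Restricting a minimizer to a smaller $L$ proves monotonicity. Keeping a minimizer when $L$ grows proves the marginal bound. Adding $U$ to a minimizer for $(A\cup U,L)$ proves $F(A,L\cup U)\le F(A\cup U,L)$. Evaluating $F$ is a submodular minimization. □

A *grid* consists of $0$, $c_{\max}$ and some costs of nodes of $Y$. It is *$\xi$-fine* for a random cost if every open interval between consecutive grid points has probability at most $\xi$. Quantiles give such a grid with at most $1/\xi+2$ points.

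**Definition 3.2.** A *blueprint* consists of $k$, a set $S_0\subseteq X$, and the following data.

- A set $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_k\times\mathcal B$ of *profiles* $g=(s_1,\dots,s_k,b_1,b_2)$. Each $\mathcal G_j$ is a grid, and $\mathcal B\ni(0,0)$ is a set of budget pairs. The cost $c(g)$ is the sum of the entries.
- A set of *types* $\tau$, each with a rate $\mu_\tau>0$ and a cost $\bar c_\tau$.
- A distribution $\pi$ on a set $\mathcal C$ of *configurations* $C=(\vec\tau,J,g)$. Here $\vec\tau=(\tau_1,\dots,\tau_\nu)$ is a sequence of types, and $J\subseteq[\nu]$ has size at most $k$. The cost is $c(C)=c(g)+\sum_{j\in J}\bar c_{\tau_j}$. The set $\mathcal C$ also contains a null configuration $\bot$, with $J=\emptyset$ and $g=0$.

For every $\vec\tau$ we require
$$\sum_{J,g}\pi(\vec\tau,J,g)\le P_\mu(\vec\tau):=\frac{e^{-\sum_\tau\mu_\tau}}{\nu!}\prod_{j\le\nu}\mu_{\tau_j}.\tag{5}$$

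The right side is the probability of seeing $\vec\tau$ when a Poisson process of types is listed in random order. Let $n_\tau(C)$ count the $j\in J$ with $\tau_j=\tau$. The budget left for first-stage nodes outside $S_0$ is
$$B_X=B-c(S_0)-\max\Big\{c_{\max},\max_{\pi(C)>0}c(C)\Big\}.$$

Assign each node of $\mathcal N(S^*)$ to one parent in $S^*$, and let $U[x]$ be the part of $U$ assigned to $x$. A set $L\subseteq\mathcal N(S^*)$ is *$g$-light* if $c(L)\le(1-2\beta)b_2$, each of its nodes costs at most $\delta b_2$, and $c(L[x])\le\delta b_2$ for all $x\in S^*\setminus S_0$. Put
$$\kappa=k+1/(\delta\beta),\qquad\Lambda=2\kappa/\eta^2 .$$

**Theorem 3.3.** *One can list polynomially many blueprints of constant size so that the following holds for one of them. There are disjoint sets $H_\tau\subseteq\mathcal N(S^*)$ with union $H$, and a random triple $(C,K,D)$ with $C\sim\pi$, $K\subseteq H$ and $D\subseteq\mathcal N(S^*)$. With $g$ denoting the profile of $C$:*

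**(a)** *$S_0\subseteq S^*$ and $c(S^*\setminus S_0)\le B_X$. Every $x\in S^*\setminus S_0$ has $c(x)\le\delta B_X$ and $\lambda(H[x])\le\rho$.*

**(b)** *$\lambda(H_\tau)\le\mu_\tau$ and $\sum_\tau\mu_\tau\le2\Lambda$. Every $i\in H_\tau$ has $c(i)\le\bar c_\tau$ and $\Pr[i\in K\mid C]\le n_\tau(C)\lambda_i/\mu_\tau$.*

**(c)** *$\Pr[i\in D]\le2\eta\lambda_i$ for all $i$, and $\Pr[D[x]\ne\emptyset]\le\eta$ for all $x\in S^*\setminus S_0$.*

**(d)** *$D=\{d_1,\dots,d_k\}\cup D'$, where a $d_j$ may be a dummy of cost and value zero. The grid $\mathcal G_j$ is $\beta/(k\prod_{l<j}|\mathcal G_l|)$-fine for $c(d_j)$, and $s_j$ is $c(d_j)$ rounded down to it. Also $c(D')\le b_1$, and each node of $D'$ costs at most $\delta b_1$.*

**(e)** *Let $R'$ be a copy of $R$ independent of the triple. For any sets $(A_g)_{g\in\mathcal G}$,*
$$\mathbb E\max_{L\subseteq R',\ L\ g\text{-light}}F(A_g\cup K,L)+\mathbb Ef_{A_g}(D)\ \ge\ \mathbb Ef(T^*)-O(\epsilon).$$

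*The size $|\mathcal G|$ is bounded in terms of $\epsilon,k$ alone, and $|\mathcal C|$ in terms of $\epsilon,k,\eta$ alone.*

The set $K$ is the scarce part of the optimum, and $D$ is its replaceable part.

### 3.2 Proof of Theorem 3.3

**Step 1: heavy and light nodes.** Order $T^*$ greedily, with marginals $v_1\ge v_2\ge\cdots$. Let $k'=k+\lceil M/\rho(\epsilon,k)\rceil$, so that $v_j\le\rho$ for $j>k'$. Iterating $k\mapsto k'$ from $k=1$ gives $1/\epsilon$ disjoint windows $(k,k']$. Since $\mathbb Ef(T^*)\le1$, the marginals in one window have expected sum at most $\epsilon$. Fix that $k$.

Let $T^h$ consist of the first $k$ nodes, or all nodes if there are fewer. Let $L$ be the rest. By (1), $F(T^h,L)\ge\sum_{j\notin(k,k']}v_j$. Hence $\mathbb EF(T^h,L)\ge\mathbb Ef(T^*)-\epsilon$.

**Step 2: few budgets for the light nodes.** Let
$$V(u)=\max\{F(\emptyset,U):U\subseteq R\cap\mathcal N(S^*),\ c(U)\le u\},$$
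and define $V^-(u)$ in the same way with $c(U)<u$. Set $u_0=0$. Let $u_{l+1}$ be the least $u$ with $\mathbb EV(u)>\mathbb EV(u_l)+\epsilon$, or $\infty$ if there is none. At most $M/\epsilon+1$ of these numbers are finite.

Suppose $u_l\le c(L)<u_{l+1}$. If $c(L)+u_l<u_{l+1}$, replace $L$ by a set $U$ attaining $V(u_l)$, and put $u=u_l$. The loss in $F(T^h,\cdot)$ is at most
$$F(\emptyset,L\cup U)-F(\emptyset,U)\le V^-(u_{l+1})-V(u_l).$$
Each such difference has mean at most $\epsilon$. By Lemma 2.1, their maximum over $l$ has mean at most $\epsilon+2(M/\epsilon+1)\sqrt{\rho M}=\epsilon+o(1)$. In the other case keep $L$, and put $u=c(L)\in[u_{l+1}/2,u_{l+1})$.

Round $u$ down to an integer power $b$ of $1+\beta$, with $b=0$ if $u=0$. The number of possible values of $b$ is bounded in terms of $\epsilon$. We have $c(T^h)+b\le b^*$ and $c(L)\le(1+\beta)b$.

Fix marginals of $L$ for $F(T^h,\cdot)$ as in (1). Remove nodes of positive cost, in increasing order of marginal per unit cost, until $c(L)\le(1-3\beta)b$. This loses at most $4\beta M+\rho$. Then remove the nodes of cost above $\delta\beta b$, losing at most $\rho/(\delta\beta)$.

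**Step 3: scarce and replaceable nodes.** Call $x$ *loaded* if $T^h[x]\ne\emptyset$ or $c(L[x])>\delta\beta b$. Let $\ell_x$ be the probability of this event. Then $\sum_x\ell_x\le\kappa$, so $S_{\rm freq}=\{x:\ell_x>\eta\}$ has constant size. Define
$$E=\bigcup_{x\notin S_{\rm freq}\text{ loaded}}L[x],\qquad H=\{i:\Pr[i\in T^h\cup E]>2\eta\lambda_i\}.$$

We claim that $\lambda(H)\le\Lambda$. The nodes of $H$ assigned to $S_{\rm freq}$ never lie in $E$, so their total rate is at most $k/(2\eta)$. For any other $x$, the number $N_x$ of tokens on $H[x]$ is Poisson. Cauchy–Schwarz gives
$$2\eta\lambda(H[x])\le\mathbb E[\mathbf 1_{x\text{ loaded}}N_x]\le\eta\lambda(H[x])+\sqrt{\ell_x\lambda(H[x])}.$$
Thus $\lambda(H[x])\le\ell_x/\eta^2$, and summing proves the claim. Set
$$S_0=S_{\rm big}\cup S_{\rm freq}\cup\{x:\lambda(H[x])>\rho\}.$$

Let $K=T^h\cap H$ and $D'=E\setminus H$. List $T^h\setminus H$ as $d_1,\dots,d_k$, padding with dummies. This defines $D$, and (c) holds. Replace $L$ by $L\setminus(E\cup H)$. Deleting $L\cap H$ loses at most $\rho\Lambda$ in expectation, and moving $D'$ to the first argument of $F$ loses nothing. Therefore
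$$\mathbb EF(K\cup D,L)\ge\mathbb Ef(T^*)-O(\epsilon).\tag{6}$$

Choose the grids $\mathcal G_1,\dots,\mathcal G_k$ in this order, and the values $s_j$, as (d) prescribes. Let $b_1$ be the least positive multiple of $\beta b$ that is at least $c(D')$, and let $b_2=b-b_1$. Both are zero if $b=0$. Then $c(L)\le b_2-2\beta b$, so $b_1,b_2\ge\beta b$. It follows that (d) holds and that $L$ is $g$-light. Also $c(K)+c(g)\le b^*$, and $|\mathcal G|$ is bounded in terms of $\epsilon,k$.

**Step 4: types.** List the nodes of the tokens of $R$ on $H$ in random order, as $I=(i_1,\dots,i_\nu)$. Given $\nu$, the entries are independent, with law proportional to $\lambda$ on $H$. Let $J$ contain one position for each node of $K$. Define the *decision* $\sigma=(J,g)$ if $\nu\le\nu_0:=\lceil\Lambda/\beta\rceil$, and $\sigma=\bot$ otherwise. The second case has probability at most $\beta$. There are at most $m_0=2^{\nu_0}|\mathcal G|+1$ decisions.

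Take a $\beta/(m_0\nu_0)$-fine grid for the cost of one entry, and let $\bar c(i)$ be $c(i)$ rounded up to it. For fixed $\nu\le\nu_0$, a fixed set $J$ and a fixed profile $g$,
$$\Pr\Big[\sum_{j\in J}c(i_j)\le b^*-c(g)<\sum_{j\in J}\bar c(i_j)\ \Big|\ \nu\Big]\le\beta/m_0 .$$
To see this, round the entries one at a time. For the threshold to be crossed at entry $j$, the cost $c(i_j)$ must lie in one open grid interval determined by the other entries. By a union bound, the rounded cost of the actual decision exceeds $b^*$ with probability at most $\beta$.

Partition $H$ into types according to $\bar c$. We refine this partition until the decision reveals almost nothing about an entry beyond its type. Let $\vec\tau$ be the type sequence of $I$. For $j\le\nu_0$ define the random probability vectors
$$\phi=\Pr[\sigma=\cdot\mid\vec\tau],\qquad\phi^j=\Pr[\sigma=\cdot\mid\vec\tau,i_j],$$
with $\phi^j=\phi$ when $j>\nu$. Put $\xi=\beta^2/(m_0\nu_0^2)$.

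Suppose $\mathbb E\|\phi^j-\phi\|_2^2>\xi$ for some $j$. Split each type so that, for every $\vec\tau$ of length at most $\nu_0$, nodes in the same new type give vectors $\phi^j$ within distance $\sqrt{\xi/2}$. Rounding these vectors does this with a number of parts that depends only on $m_0,\nu_0,\xi$ and the old number of types.

Let $\phi'$ be the conditional law of $\sigma$ given $\vec\tau$ and the new type of $i_j$. Then $\|\phi^j-\phi'\|_2^2\le\xi/2$. By orthogonality of conditional expectations,
$$\mathbb E\|\phi'\|_2^2\ge\mathbb E\|\phi^j\|_2^2-\xi/2\ge\mathbb E\|\phi\|_2^2+\xi/2 .$$
Conditioning on all the new types can only increase the left side. Since $\mathbb E\|\phi\|_2^2\le1$, at most $2/\xi$ refinements occur.

Call the final parts $H_\tau$, and let $\bar c_\tau$ be the common value of $\bar c$ on $H_\tau$. Now $\sum_{j\le\nu_0}\mathbb E\|\phi^j-\phi\|_1\le\nu_0\sqrt{m_0\xi}=\beta$. Each term is the mean $\ell_1$ distance, given $\vec\tau$, between the joint law of $(i_j,\sigma)$ and the product of its marginals. That distance is symmetric in the two variables, so
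$$\sum_{j\le\nu_0}\mathbb E\,\big\|\mathrm{Law}(i_j\mid\vec\tau,\sigma)-\mathrm{Law}(i_j\mid\vec\tau)\big\|_1\le\beta.\tag{7}$$
The second law is proportional to $\lambda$ on $H_{\tau_j}$.

**Step 5: rounding the description.** Round $\lambda(H_\tau)$ up to a power $\mu_\tau$ of $1+\beta/(k+\Lambda)$. Then $\sum_\tau\mu_\tau\le\lambda(H)+\beta$, so $P_\mu(\vec\tau)\ge(1-\beta)\Pr[\vec\tau]$.

Let $\mathcal C$ contain $\bot$ and all configurations of length at most $\nu_0$. For a non-null configuration of cost at most $b^*$, let $\pi$ be $1-\beta$ times its probability of occurring, rounded down to a multiple of $\beta/|\mathcal C|$. Give all remaining mass, at most $4\beta$, to $\bot$. Then (5) holds. We have $B_X\ge B-c(S_0)-b^*$, so (a) follows from (2).

Switch the actual configuration to $\bot$, with a probability depending only on that configuration, so that the result $C$ has law $\pi$. When $C=\bot$, empty the sets $K,D,L$. This preserves (c) and (d).

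When $C\ne\bot$, keep the node $i=i_j$, $j\in J$, in $K$ with probability
$$\min\Big\{1,\ \frac{\lambda_i/\mu_{\tau_j}}{\Pr[i_j=i\mid C]}\Big\}.$$
This gives (b). By (7) and the rounding of $\mu$, at most $2\beta$ nodes are deleted in expectation. All changes in this step have probability $O(\beta)$, so (6) still holds.

The blueprint has constantly many entries. Each is determined by a node, a node cost, a bounded integer, or a power of a constant with a polynomially bounded exponent. Hence it belongs to a list of polynomial size that we can enumerate.

**Step 6: a fresh realization.** For fixed $g$ and $K$, let $Z_{g,K}(R)$ be the maximum of $F(A_g\cup K,L)$ over $g$-light sets $L\subseteq R\setminus H$. By Lemma 2.1,
$$\mathbb E|Z_{g,K}(R)-Z_{g,K}(R')|\le\sqrt{2\rho M}.$$
Given $I$, the actual pair $(g,K)$ has at most $m_0$ possible values, and $R\setminus H$ is independent of $I$. Replacing $R$ by $R'$ for the actual pair therefore changes the expectation by at most $m_0\sqrt{2\rho M}=o(1)$. Finally, monotonicity and submodularity give
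$$F(K\cup D,L)\le Z_{g,K}(R)+f_{A_g}(D).$$
Together with (6), this proves (e). □

From now on we work with this blueprint. The algorithm knows the blueprint. The objects $S^*$, $H_\tau$, $K$ and $D$ appear only in the analysis.

## 4 Substitutes for the Replaceable Nodes

This section uses the reserve to build a set $A_g$, called a *base*, for each profile. The pair $(g,D)$ of Theorem 3.3 is taken to be independent of the reserve.

**Theorem 4.1.** *In polynomial time we can choose $S_{\rm base}\subseteq X$ of cost at most $\beta B_X$, and an efficient rule that builds bases from the reserve tokens in $\mathcal N(S_0\cup S_{\rm base})$, such that $c(A_g)\le\sum_js_j+b_1$ and*
$$\mathbb Ef_{A_g}(D)\le\mathbb Ef(A_g)+O(\epsilon).$$

The construction repeatedly calls a procedure SCAN. Its input is a list of distinct nodes, a pool $P$, a function $h$ and prices $w_i\in[0,\infty]$. It starts with $W=\emptyset$ and goes through the list, adding $i$ to $W$ if $i\in P$ and $h_W(i)\ge w_i$.

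**Lemma 4.2.** *Let $0<\zeta\le1$. Let $(h,w)$ be random and efficiently samplable, where $h:2^Y\to[0,M]$ is normalized, monotone and submodular. Let $P$ contain each $i$ independently with a known probability of at least $\zeta\lambda_i$. Assume that $(h,w)$, $P$ and $D$ are independent. In polynomial time we can find $S'\subseteq X$ with $c(S')\le\zeta B_X$, and an ordering of $\mathcal N(S_0\cup S')$, for which the output of SCAN satisfies*
$$\mathbb E\max_{U\subseteq D}\big(h_W(U)-w(U)\big)\le11\eta M/\zeta^2 .$$

*Proof.* Start with the list $\mathcal N(S_0)$. For an unchosen $x\notin S_0$, let $W^x\supseteq W$ be the output after appending the unlisted neighbors of $x$. Estimate $G_x=\mathbb E[h(W^x)-h(W)]$ within $M/|X|$ by a sample mean $\hat G_x$. While some $x$ has $\zeta B_X\hat G_x\ge2Mc(x)$, choose it, append its unlisted neighbors, and recompute the estimates.

The true gains of the chosen nodes sum to at most $M$, and their estimates to at most $2M$. Thus $c(S')\le\zeta B_X$. At termination, (a) gives $\sum_xG_x\le3M/\zeta$, where $x$ ranges over $S^*\setminus(S_0\cup S')$.

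Put $e_i(W)=(h_W(i)-w_i)^+$. The set accepted before $i$ is scanned is independent of the event $i\in P$, and $e_i$ decreases as that set grows. The expected gain at $i$ is therefore at least $\zeta\lambda_i\,\mathbb Ee_i(W)$. The same argument applies to $W^x$. Summing gives
$$\sum_{i\text{ listed}}\lambda_i\,\mathbb Ee_i(W)\le M/\zeta,\qquad\sum_{i\in\mathcal N(x)\text{ unlisted}}\lambda_i\,\mathbb Ee_i(W^x)\le G_x/\zeta .$$
For every $U\subseteq D$, submodularity bounds $h_W(U)-w(U)$ by
$$\sum_{i\in D\text{ listed}}e_i(W)+\sum_{\substack{x\notin S_0\cup S'\\ D[x]\ne\emptyset}}\Big(h(W^x)-h(W)+\sum_{i\in D[x]\text{ unlisted}}e_i(W^x)\Big).$$
By (c) and independence, the expectation is at most $2\eta M/\zeta+(\eta+2\eta/\zeta)\cdot3M/\zeta\le11\eta M/\zeta^2$. □

*Proof of Theorem 4.1.* We make at most $(k+M/\epsilon+1)|\mathcal G|$ calls to Lemma 4.2. Let $m$ be an upper bound on this number that depends only on $\epsilon,k$. Split the reserve evenly into $m$ independent pools, one per call, and set $\zeta=\beta/m$. A pool contains $i$ with probability at least $\epsilon\lambda_i/(2m)\ge\zeta\lambda_i$. Let $S_{\rm base}$ be the union of the sets $S'$.

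Now fix $\eta=\epsilon\zeta^2/(11mM)$. Call the nonnegative maximum in Lemma 4.2 the *error* of a call. The errors of all calls have expected sum at most $\epsilon$.

*Substitutes for $d_1,\dots,d_k$.* We build a set $A_{\mathbf s}$ for each prefix $\mathbf s=(s_1,\dots,s_{j-1})$, starting with the empty set. For each $s\in\mathcal G_j$, make one call with $w=0$ and
$$h(U)=\max\{f_{A_{\mathbf s}}(i):i\in U,\ c(i)\le s\},$$
where an empty maximum is zero. Among all nodes accepted in the calls for $\mathbf s$, let $\mathrm{best}_{\mathbf s}(s)$ be the largest marginal $f_{A_{\mathbf s}}(i)$ of a node of cost at most $s$. Add that node, if it exists, to $A_{\mathbf s}$ to obtain $A_{(\mathbf s,s)}$.

Let $\bar s_j$ be $c(d_j)$ rounded up to $\mathcal G_j$. Since $h(d_j)\le h(W)+h_W(d_j)$, the marginal $f_{A_{\mathbf s}}(d_j)$ is at most $\mathrm{best}_{\mathbf s}(\bar s_j)$ plus the error of the call $(\mathbf s,\bar s_j)$.

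For a fixed prefix, $\mathrm{best}_{\mathbf s}$ is nondecreasing, lies in $[0,M]$, and is independent of $d_j$. Its increments over the grid intervals sum to at most $M$. By (d),
$$\mathbb E\big[\mathrm{best}_{\mathbf s}(\bar s_j)-\mathrm{best}_{\mathbf s}(s_j)\big]\le\frac{\beta M}{k\prod_{l<j}|\mathcal G_l|}.$$
Over all prefixes and all $j$, these nonnegative terms sum to at most $\epsilon$. Write $A^1=A_{(s_1,\dots,s_k)}$. Along the actual profile, the values $\mathrm{best}_{\mathbf s}(s_j)$ sum to $f(A^1)$. Hence
$$\mathbb Ef_{A^1}(\{d_1,\dots,d_k\})\le\mathbb Ef(A^1)+2\epsilon.\tag{8}$$

*A substitute for $D'$.* For each profile, make calls for $v=M,M-\epsilon,\dots,0$. In each call, $h$ is the marginal of $f$ over $A^1$ together with the nodes accepted in the earlier of these calls. The price is $w_i=v\,c(i)/b_1$ if $c(i)\le\delta b_1$, with $0/0=0$, and $\infty$ otherwise. Let $A_g$ be $A^1$ together with the longest prefix of the accepted sequence that costs at most $b_1$.

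If everything fits, the call $v=0$ bounds $f_{A_g}(D')$ by its error. Otherwise, let the first node that does not fit come from call $v$. The prefix then costs at least $(1-\delta)b_1$, and each of its nodes added at least $v/b_1$ per unit cost. Thus $f(A_g)-f(A^1)\ge(1-\delta)v$. The preceding call bounds $f_{A_g}(D')$ by $v+\epsilon$ plus its error; for $v=M$ this bound is trivial. Consequently,
$$\mathbb Ef_{A_g}(D')\le\mathbb E[f(A_g)-f(A^1)]+O(\epsilon).$$
Adding (8) and using submodularity proves the theorem. □

## 5 An Idealized Greedy Process

We next study a process in which scarce nodes are supplied independently of the parents that are bought. Section 6 turns it into a real policy.

Let $X'$ contain the nodes of $X$ of cost at most $\delta B_X$. For each $i\in\mathcal N(S_0)$, add a free *virtual parent* adjacent only to $i$. Put $n=|X'|+1$.

A *direction* is a pair $(y,q)$. Here $y\in[0,1]^{X'}$, and $q_{x,i,\tau}\ge0$ is defined for $i\in\mathcal N(x)$ with $c(i)\le\bar c_\tau$. An omitted index of $q$ is summed over. We require
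$$\sum_xc(x)y_x\le B_X,\quad q_{x,i}\le y_x,\quad q_i\le1,\quad\sum_i\lambda_iq_{x,i}\le\rho y_x,\quad\sum_i\lambda_iq_{i,\tau}\le\mu_\tau.\tag{9}$$

### 5.1 The process

Let $N=(n+k)^2M/\epsilon$ and $\Delta=(1-2\beta)/N$. Draw $C\sim\pi$, the bases and a realization $R'$ independently. Write $A=A_g$, and start from $K_0=L_0=\emptyset$ and $X_0=S_0$. Round $t=1,\dots,N$ uses a direction $(y^t,q^t)$ that does not depend on the random outcomes of the process.

**Scarce nodes.** Each position $j\in J$ is filled at most once. It receives node $i$ in round $t$ with probability
$$\theta\Delta\lambda_iq^t_{i,\tau_j}/\mu_{\tau_j}.\tag{10}$$
Over all $(i,t)$ these probabilities sum to at most $\theta$. Given $C$, the positions are independent of each other and of everything else. Let $K_t$ be the set of nodes placed by round $t$.

**Light nodes.** Define
$$\bar F(U)=\mathbb E_{K_{t-1}}\big[F(A\cup K_{t-1},L_{t-1}\cup U)-F(A\cup K_{t-1},L_{t-1})\big].$$
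The expectation is over the law of $K_{t-1}$ given $C$. It has polynomially many terms, because $|J|\le k$.

For $x\in X'$ and $a\in\{0,\delta b_2/n,2\delta b_2/n,\dots,\delta b_2\}$, let $U_{x,a}$ be a $\theta$-approximate maximizer of $\bar F$ among the subsets of $\mathcal N(x)\cap R'$ of cost at most $a$. Set
$$\mathrm{LP}(y)=\max_{z\ge0}\Big\{\sum_{x,a}z_{x,a}\bar F(U_{x,a}):\ \sum_az_{x,a}\le y_x\ \ \forall x,\ \ \sum_{x,a}a\,z_{x,a}\le(1-\beta)b_2\Big\},$$
and let $z$ attain $\mathrm{LP}(y^t)$.

Draw a Poisson process on $X'$ with rates $\Delta y^t_x$, and add its points to $X_{t-1}$ to get $X_t$. If it has exactly one point $x$, choose the *bundle* $U_{x,a}$ with probability $z_{x,a}/y^t_x$. Add the chosen bundle, if any, to $L_{t-1}$ to get $L_t$. Bundles depend on the law of $K_{t-1}$, but not on its outcome.

The value after round $t$ is $\Phi_t=\mathbb E[F(A\cup K_t,L_t)+\Psi(X_t)]$.

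**Theorem 5.1.** *Directions with $\Phi_N\ge\alpha\,\mathrm{OPT}-O(\epsilon)$ can be computed in polynomial time.*

### 5.2 Proof of Theorem 5.1

Let $\partial_i=F(A\cup K_{t-1}\cup\{i\},L_{t-1})-F(A\cup K_{t-1},L_{t-1})$, and define
$$\mathrm{Gain}_t(y,q)=\mathbb E\Big[\mathrm{LP}(y)+\theta\sum_{i,\tau}\frac{n_\tau(C)\lambda_iq_{i,\tau}}{\mu_\tau}\,\partial_i+\sum_xy_x\Psi_{X_{t-1}}(x)\Big].$$
We choose $(y^t,q^t)$ to maximize this within $\epsilon$, as follows. Simulate the first $t-1$ rounds polynomially many times and maximize the sample average. This is one linear program, with a copy of $z$ for each sample.

The integrand lies in $[0,(n+k)(M+2)]$, and its Lipschitz constant is at most exponential in the input size. Hoeffding's inequality over a net of exponential size shows that the sample average is uniformly within $\epsilon/2$ of $\mathrm{Gain}_t$.

For the analysis, draw $(K,D)$ from its law given $C$, independently of the rest of the process. Let $L^*$ be a $g$-light subset of $R'$ that maximizes $F(A\cup K,\cdot)$, and put
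$$\Gamma=\mathbb EF(A\cup K,L^*)+\Psi(S^*).$$

**Lemma 5.2.** *Some direction has $\mathrm{Gain}_t\ge\theta(\Gamma-\Phi_{t-1})$.*

*Proof.* Reassign every node assigned to $S_0$ to its virtual parent. Let $y$ be the indicator of $S^*\setminus S_0$ and the virtual parents. Let $q_{x,i,\tau}=1$ when $i\in H_\tau$ is assigned to $x$, and zero otherwise. Properties (a) and (b), with $\lambda_i\le\rho$, give (9).

Each $L^*[x]$ costs at most $\delta b_2$. Rounding these costs up to allowed values of $a$ gives a total of at most $(1-2\beta+\delta)b_2\le(1-\beta)b_2$. Hence $\mathrm{LP}(y)\ge\theta\sum_x\bar F(L^*[x])$. Given $C$, the set $K_{t-1}$ is independent of $(A,L_{t-1},L^*)$. In expectation we may therefore replace $\bar F$ by the marginal at the actual $K_{t-1}$.

By (b) and the conditional independence of $K$, the second term of $\mathrm{Gain}_t$ is at least $\theta\,\mathbb E\sum_{i\in K}\partial_i$. Submodularity of $F$ and $\Psi$ now gives
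$$\mathrm{Gain}_t(y,q)\ge\theta\,\mathbb E\big[F(A\cup K_{t-1}\cup K,\,L_{t-1}\cup L^*)+\Psi(X_{t-1}\cup S^*)\big]-\theta\,\Phi_{t-1}.$$
Monotonicity completes the proof. □

**Lemma 5.3.** *$\Phi_t-\Phi_{t-1}\ge\Delta\,\mathrm{Gain}_t(y^t,q^t)-O(\epsilon\Delta)$.*

*Proof.* An *arrival* is a sampled parent or a filled position. The expected number of pairs of arrivals in round $t$ is at most $\Delta^2(n+k)^2$. We may thus evaluate each arrival as if it were the only one, at an error of $O(\Delta^2(n+k)^2M)=O(\epsilon\Delta)$.

Parents then contribute $\Delta$ times the first and third terms of $\mathrm{Gain}_t$. Conditioned on position $j$ receiving $i$ in round $t$, the earlier state has its usual law given $C$, except that position $j$ is empty. Emptying a position can only increase the marginal of $i$. By (10), positions contribute at least $\Delta$ times the second term. □

The two lemmas give $\Gamma-\Phi_t\le(1-\theta\Delta)(\Gamma-\Phi_{t-1})+O(\epsilon\Delta)$. We have $(1-\theta\Delta)^N=e^{-\theta}+O(\beta)$ and $|\Gamma-\Phi_0|\le M+2$. Therefore
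$$\Phi_N\ge\alpha\Gamma+(1-\alpha)\Phi_0-O(\epsilon).$$
Clearly $\Phi_0\ge\mathbb Ef(A)$. Average (e) over the bases, and apply (3) and Theorem 4.1. This gives $\Gamma\ge\mathrm{OPT}-\mathbb Ef(A)-O(\epsilon)$. Hence
$$\Phi_N\ge\alpha\,\mathrm{OPT}+(1-2\alpha)\,\mathbb Ef(A)-O(\epsilon),$$
and the theorem follows from $\alpha<1/2$. □

## 6 The Adaptive Policy

A real policy can use a scarce node only if the node is realized and one of its parents was bought. This conflicts with the independence assumed in Section 5. We restore that independence by two exchanges with simulated copies, which affect only a constant number of tokens and parents in expectation.

### 6.1 The algorithm

Put $r_i=\Delta\sum_tq^t_i$. By (9) and (b),
$$r_i\le1,\qquad\sum_i\lambda_ir_i\le2\Lambda.\tag{11}$$

**First stage.**

1. Draw a Poisson process $\Pi$ of points $(t,x)$ with rates $\Delta y^t_x$. Give each point a *request set* $\Omega\subseteq\mathcal N(x)$ that contains each $i$ independently with probability $q^t_{x,i}/y^t_x$.
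2. If the costs $c(x)$ of the points sum to more than $(1-\beta)B_X$, buy nothing. Otherwise buy $S_0$, $S_{\rm base}$ and the non-virtual parents in $\Pi$. Call this set $S$.

**Second stage.** Tokens outside $\mathcal N(S)$ are simulated. Thus $R$ is defined on all of $Y$ and is independent of $\Pi$.

3. Build the bases from the reserve. Draw independent copies $R''$ of $R$ and $\Pi''$ of $\Pi$.
4. Let $Q$ be the union of the request sets in $\Pi$. Let $\tilde R$ equal $R$ on $Q$ and $R''$ elsewhere. Let $R'$ equal $R''$ on $Q$ and $R$ elsewhere.
5. Call a point *busy* if its request set meets $\tilde R$, and *idle* otherwise. Let $\tilde\Pi$ consist of the busy points of $\Pi$ and the idle points of $\Pi''$. Let $\Pi'$ consist of the idle points of $\Pi$ and the busy points of $\Pi''$.
6. A token of $\tilde R$ at node $i$ is *offered* if a point of $\tilde\Pi$ requests $i$. Keep each offered token with probability $\theta r_i/(1-e^{-r_i})\le1$. Give a kept token the label $(\tau,t)$ with probability $\Delta q^t_{i,\tau}/r_i$.
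7. For each $\tau$, add a Poisson number of blank tokens of type $\tau$, with mean $\mu_\tau-\theta\Delta\sum_{i,t}\lambda_iq^t_{i,\tau}\ge0$. List the kept and blank tokens in random order, and let $\vec\tau$ be their types. Choose $C=(\vec\tau,J,g)$ with probability $\pi(C)/P_\mu(\vec\tau)$, and $\bot$ otherwise. This is possible by (5). Let $K_N$ consist of the nodes of the non-blank tokens at positions in $J$.
8. Compute $L_N$ as in Section 5 from $C$, $A_g$ and $R'$, using $\Pi'$ for the sampled parents. If $c(L_N)>b_2$, buy nothing. Otherwise let $\hat L$ consist of the nodes of $R$ in bundles chosen at idle points, and buy $T=A_g\cup K_N\cup\hat L$.

**Lemma 6.1.** *The policy is feasible, and $c(S)+c_{\max}\le B$.*

*Proof.* A point that requests an offered token is busy, so it belongs to $\Pi$. The token therefore lies in $Q\subseteq\mathcal N(S)$, where $\tilde R=R$. The idle points of $\Pi'$ also belong to $\Pi$. So every node of $T$ is realized and adjacent to $S$. Finally, $c(T)\le c(C)$ and $c(S)\le c(S_0)+B_X$. The definition of $B_X$ gives both budget claims. □

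**Lemma 6.2.** *Ignore the two budget tests. Then the law of $(C,A_g,K_N,L_N)$ is within total variation distance $8\rho\Lambda$ of its law in Section 5.*

*Proof.* Exchanging two independent copies of a Poisson process on a fixed region leaves their joint law unchanged. Apply this to Step 4, given $(\Pi,\Pi'')$. It shows that $\Pi,\Pi'',\tilde R,R'$ are independent. Apply it next to Step 5, given $(\tilde R,R')$. It shows that $\tilde\Pi,\Pi',\tilde R,R'$ are independent and have their original laws.

Steps 6 and 7 use only $\tilde\Pi$, $\tilde R$ and fresh randomness. Their output is therefore independent of $\Pi'$, $R'$ and the bases. It remains to find its law.

Condition on $\tilde R$. The number of points requesting a token at node $i$ is Poisson$(r_i)$. Call a point *crowded* if its request set holds at least two tokens. The numbers of uncrowded requests are independent across tokens. Let $\chi_e$ be the mean number of crowded requests for token $e$. Replace these crowded counts by independent Poisson$(\chi_e)$ variables. This changes the outcome with probability at most $2\sum_e\chi_e$.

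A fixed set $\Omega$ holds $\lambda(\Omega)^2$ ordered pairs of distinct tokens in expectation. For the request set of any point, (9) gives $\mathbb E\lambda(\Omega)\le\rho$. Since $\lambda_i\le\rho$, we get $\mathbb E[\lambda(\Omega)^2]\le2\rho\,\mathbb E\lambda(\Omega)$. Summing over points and using (11),
$$\mathbb E\sum_e\chi_e\le2\rho\sum_i\lambda_ir_i\le4\rho\Lambda .$$

After the replacement, each token is offered independently with probability $1-e^{-r_i}$. The kept tokens then form a Poisson process with rate $\theta\Delta\lambda_iq^t_{i,\tau}$ at $(i,\tau,t)$. With the blanks, type $\tau$ has rate exactly $\mu_\tau$. Hence $\vec\tau$ has law $P_\mu$, and $C$ has law $\pi$. Given $C$, the positions are independent and obey (10). □

**Lemma 6.3.** *Ignore the two budget tests. Then $\mathbb Ef(T)\ge\mathbb EF(A_g\cup K_N,L_N)-\rho M|\mathcal C|-2\rho\Lambda$.*

*Proof.* Put $\gamma_t=F(\emptyset,L_t)-F(\emptyset,L_{t-1})$. Deleting the bundles of busy points loses at most the sum of their $\gamma_t$. To see this, restore them in time order. When bundle $t$ is restored, all of $L_{t-1}$ is present.

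To separate this loss from the choice of $C$, run Step 8 for every fixed configuration in $\mathcal C$. Each run has $\sum_t\gamma_t\le M$, and it looks at neither $\tilde R$ nor the request sets of $\Pi'$. Given the run, each point of $\Pi'$ is therefore busy with probability at most $\mathbb E\lambda(\Omega)\le\rho$. Summing over configurations bounds the expected loss by $\rho M|\mathcal C|$.

The other deleted nodes lie in $R'\setminus R\subseteq R''\cap Q$. By (11), their expected number is at most $2\Lambda$. Each costs at most $\rho$ by Lemma 3.1. Finally, $f(T)\ge F(A_g\cup K_N,\hat L)$. □

### 6.2 Proof of Theorem 1.1

Only the two budget tests remain. The total cost of the points of $\Pi$ has mean at most $(1-2\beta)B_X$ and variance at most $\delta B_X^2$. By Chebyshev's inequality, the first test fails with probability at most $\delta/\beta^2=\beta$.

In the idealized process, let $a_t\le\delta b_2$ be the cost of the bundle chosen in round $t$, or zero if there is none. Given $C$ and the past, its mean is at most $\Delta(1-\beta)b_2$. The deviations from these conditional means are martingale differences of total variance at most $\delta b_2^2$. Hence $c(L_N)>b_2$ with probability at most $\beta$. Neither test can fail when its budget is zero.

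The set $S_0$ together with the parents in $\Pi$ has the law of $X_N$. Lemmas 6.2 and 6.3 and Theorem 5.1 now give
$$\mathbb E[f(T)+\Psi(S)]\ \ge\ \Phi_N-O(\beta M)-o(1)\ \ge\ \alpha\,\mathrm{OPT}-O(\epsilon).$$
With Lemma 6.1, this establishes (4). There are polynomially many guesses, and each is processed in polynomial time. Since $\mathrm{OPT}\ge1/2$, rescaling $\epsilon$ proves the theorem. □
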